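# Orthogonal-Space Sampling Converges at Rate 1/T in Discrete Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal-space gradient flow (O-Gradient) samples from a distribution conditioned on equality constraints without projecting onto the constraint set. Zhang, Liu and Tong bounded its orthogonal-space Fisher divergence by $O(\log T/T)$ at the best time before $T$, and later work proved exponential convergence of the Langevin version. Both results concern continuous-time dynamics. We first improve the rate of the flow to $o(1/T)$. We then analyze the two algorithms themselves, on compact manifolds of any codimension and from infeasible starting points. With $n$ particles and a constant step size, O-SVGD has average Fisher divergence and constraint violation $O(1/T+1/n)$ over $T$ iterations. The last iterate of O-Langevin, with mildly clipped noise and decreasing steps, has Wasserstein error of exact order $1/T$. Its component along the manifold has Fisher divergence $O(1/T^2)$. Without clipping, the rate $O(1/T)$ holds for bounded Lipschitz test functions.

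## 1 Introduction

Langevin dynamics and Stein variational gradient descent (SVGD) [7] are standard tools for approximating a density $\pi$ on $\mathbb R^d$. When samples must satisfy $g(x)=0$, the target becomes the conditional measure $\Pi_0$ on $\mathcal G_0=\{g=0\}$. Classical samplers return to $\mathcal G_0$ by solving a nonlinear equation at every step.

Zhang, Liu and Tong [1] replaced this projection by a drift towards $\mathcal G_0$, now often called *landing*. Their flow, O-Gradient, is implemented by two algorithms, O-SVGD and O-Langevin. Their main theorem shows that the orthogonal-space Fisher divergence of the flow satisfies $\min_{t\le T}F_\perp(q_t)=O(\log T/T)$. Under a Poincaré inequality, the Langevin flow then has error $O(\sqrt{\log T/T})$ on bounded test functions with Lipschitz conditional means. Here $T$ is continuous time and $q_t$ is the mean-field law. The discrete-time problem is left open in [1].

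Discretization is delicate because the proof tracks $\mathrm{KL}(q_t\|\pi)$, which diverges as $q_t$ approaches $\mathcal G_0$. In continuous time this divergence can be controlled, since $g(x_t)$ solves a closed differential equation. A discrete tangent step changes $g$ through curvature, and the closed equation is lost.

In this paper we prove rates in the number of iterations. Our contributions are the following.

- **The flow.** In the setting of [1], if $g$ has a bounded density under $\pi$, then $F_\perp(q_t)$ is integrable in time. This gives the rate $o(1/T)$ for every increasing odd $C^1$ landing function (Theorem 5.1).
- **O-SVGD.** The $n$-particle algorithm attains $O(1/T+1/n)$ with a step size independent of $T$ and $n$. No functional inequality is used (Theorem 5.2).
- **O-Langevin.** The last iterate has Wasserstein error $\Theta(1/T)$. The density of its component along $\mathcal G_0$ converges at rate $1/T$ in every $C^r$ norm (Theorem 5.4 and Corollary 5.5).

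The last two results assume that $\mathcal G_0$ is compact and allow several constraints.

## 2 Related Work

**Sampling with landing.** The closest result after [1] is due to Jeon, Muehlebach and Tao [2]. For equality constraints, their diffusion is that of [1] with a modified potential. On a compact manifold they prove $W_2=O(e^{-\lambda_{\rm LSI}t})$ in continuous time, where $\lambda_{\rm LSI}$ is the log-Sobolev constant. They also treat inequality constraints. Their convergence theorems do not cover the discretization, and the bounds in [3] concern learned backward chains in diffusion models. Theorem 5.4 applies to the discrete chain. Its exponent is the spectral gap, which is at least $\lambda_{\rm LSI}$.

**Schemes that stay on the manifold.** Weak error bounds are known for schemes that use an exact projection or the exponential map [4, 5, 6]. We use a flow-based projection like those of Katzenberger [12] and Zhang [4], but only in the analysis.

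**Finite-particle SVGD.** Without constraints, Korba et al. [8] proved a mean-field descent lemma by expanding a log-determinant. Banerjee, Balasubramanian and Ghosal [9] used the entropy of the joint particle law to obtain squared Stein discrepancy $O(1/n)$. Liu et al. [10] reach that accuracy on $\mathbb R^d$ in $n^2$ iterations. We use the ideas of [8, 9], which do not apply directly to particles that lie outside the support of the target. In our compact setting, $n$ iterations suffice.

**Other techniques.** Splitting entropy along level sets appears in [11]. The graph transform comes from invariant manifold theory [13]. Our Langevin proof follows the weak error method of Talay and Tubaro [14] and the Malliavin method of Bally and Talay [15], which Pagès and Panloup [16] applied to decreasing steps. Our additional task is to obtain uniform estimates when the noise is degenerate and the landing drift is as stiff as $1/\eta$.

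## 3 Preliminaries

**Geometry.** Let $g:\mathbb R^d\to\mathbb R^m$, with $1\le m<d$, have Jacobian $J$. Set
$$N=J^\top(JJ^\top)^{-1},\qquad D=I-NJ,\qquad b=Ds_\pi+\nabla\cdot D,\qquad s_\pi=\nabla\log\pi .$$
Thus $D$ is the orthogonal projector onto $\ker J$. The Stein operator $\mathcal A_\pi\phi=s_\pi\cdot\phi+\nabla\cdot\phi$ satisfies
$$\mathcal A_\pi(D\phi)=b\cdot\phi+\operatorname{tr}(D\nabla\phi).\tag{1}$$
The measure $\Pi_0$ has density $\rho\propto\pi\det(JJ^\top)^{-1/2}$ with respect to surface measure. For a tangent field $V$, write $\operatorname{div}_0V=\rho^{-1}\operatorname{div}_{\mathcal G_0}(\rho V)$, and let $L=\operatorname{div}_0\nabla_{\mathcal G_0}$.

**Orthogonal-space Fisher divergence.** In the Langevin case, put $u_q=D(s_\pi-s_q)$ and $F_\perp(q)=\mathbb E_q|u_q|^2$.

In the SVGD case, let $k\in C^2(\mathbb R^d\times\mathbb R^d)$ be a positive definite kernel, and let $\mathcal H$ be its reproducing kernel Hilbert space of vector fields. Put
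$$K(x,x')=k(x,x')b(x')+D(x')\nabla_{x'}k(x,x'),\qquad u_q=\int K(\cdot,x')\,q(dx'),\qquad F_\perp(q)=\|u_q\|_{\mathcal H}^2 .$$
The reproducing property for derivatives [19, Section 4.3] gives, for compactly supported $q$ and compact $U$,
$$\langle u_q,\phi\rangle_{\mathcal H}=\mathbb E_q\mathcal A_\pi(D\phi),\qquad \sup_U\big(|\phi|+|\nabla\phi|\big)\le C_U\|\phi\|_{\mathcal H}.\tag{2}$$
This version of $F_\perp$ is therefore defined for empirical measures as well.

**O-Gradient.** For $m=1$ and an increasing odd $C^1$ function $\psi$, the flow transports $q_t$ with velocity $-\psi(g)N+Du_{q_t}$. The value $z=g(x)$ then solves $\dot z=-\psi(z)$. As in [1], we consider solutions regular enough for the entropy identity
$$\frac d{dt}\mathrm{KL}(q_t\|\pi)=-F_\perp(q_t)+\mathbb E_{q_t}\psi'(g)+\mathbb E_{q_t}\big[\psi(g)\,\mathcal A_\pi N\big].\tag{3}$$
Only Theorem 5.1 uses this identity.

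## 4 Main Method

### 4.1 Practical Algorithms

In discrete time we take the linear landing function $\psi(z)=\alpha z$, which [1] recommends in practice. We parametrize it by $\theta=\alpha\eta\in(0,1]$, where $\eta$ is the step size. The synthetic O-Langevin experiment in [1] has $\theta=1$.

**O-SVGD.** With $\hat q_t=\frac1n\sum_i\delta_{x_{i,t}}$, the update is
$$x_{i,t+1}=x_{i,t}-\theta N(x_{i,t})g(x_{i,t})+\eta D(x_{i,t})u_{\hat q_t}(x_{i,t}).\tag{4}$$

**O-Langevin.** With independent $\xi_t\sim\mathcal N(0,I)$, also independent of $x_0$, the update is
$$x_{t+1}=x_t-\theta N(x_t)g(x_t)+\eta_tb(x_t)+\sqrt{2\eta_t}\,D(x_t)\hat\xi_t .\tag{5}$$
The algorithm of [1] has $\hat\xi_t=\xi_t$. A Gaussian step can reach regions where nothing is assumed about $g$, so we first clip each coordinate:
$$\hat\xi_t=\eta_t^{-1/8}\chi(\eta_t^{1/8}\xi_t).$$
Here $\chi$ is a fixed smooth odd function, bounded together with each of its derivatives. It satisfies $\chi(s)=s$ on $[-1,1]$ and $\chi'(s)\ge c/(1+s^2)$. Corollary 5.5 removes the clipping.

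### 4.2 Landing Coordinates

**Assumption 1.** There are $0<R<R'$ such that $U=\{|g|\le R'\}$ is compact and nonempty. On a neighborhood of $U$, the functions $g$ and $\log\pi$ are smooth and $J$ has rank $m$. The initial points satisfy $|g|\le M_0\le R$.

Constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $g,\pi,R,R',k,\chi$.

For $x\in U$, solve $\dot\gamma_s=-N(\gamma_s)g(x)$ with $\gamma_0=x$, and define $P(x)=\gamma_1$. The algorithms never compute $P$.

**Lemma 4.1.** *Under Assumption 1, the map $x\mapsto(y,z)=(P(x),g(x))$ is a smooth diffeomorphism from $U$ onto $\mathcal G_0\times\{|z|\le R'\}$. Call its inverse $\Phi$. Then:*

*(a) $\nabla P\,Ng=0$ on $U$, and $\nabla P=D$ on $\mathcal G_0$.*

*(b) For smooth $f$, we have $f(x)-f(y)=\big(\int_0^1(\nabla f\,N)(\Phi(y,sz))\,ds\big)z$.*

*(c) For every $C^1$ field $\phi$, we have $\mathcal A_\pi(D\phi)=\operatorname{div}_0(D\phi)$ on $\mathcal G_0$.*

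*(d) Let $q_0$ be supported in $U$, and let $\nu=\Pi_0\otimes g_\#q_0$ in these coordinates. Then $H_0:=\mathrm{KL}(q_0\|\nu)\le\mathrm{KL}(q_0\|\pi)+C$.*

Both algorithms have increments of the form $\Delta=-\theta N(x)z+\Delta'$. Suppose that $|z|\le R$ and that $|\Delta|$ is below a small constant, so that the segment $[x,x+\Delta]$ lies in $U$. By Taylor's formula and (a), the new coordinates are
$$y^+=y+\nabla P(x)\Delta'+Q_P[\Delta,\Delta],\qquad z^+=(1-\theta)z+J(x)\Delta'+Q_g[\Delta,\Delta].\tag{6}$$
Here $Q_f=\int_0^1(1-s)\nabla^2f(x+s\Delta)\,ds$ is smooth in $(x,\Delta)$. Landing contracts $z$ and affects $y$ only at second order. This allows $\theta$ to stay fixed as $\eta\to0$.

## 5 Theoretical Analysis

All proofs are in Appendix A.

### 5.1 Removing the logarithm for the flow

**Theorem 5.1.** *Let $m=1$ and let $q_t$ follow O-Gradient, in either version. Suppose that $q_0$ is supported in $\{|g|\le M_0\}$, that $\mathrm{KL}(q_0\|\pi)<\infty$, and that $|\mathcal A_\pi N|\le C_0$ on this set. Suppose that $g_\#\pi$ has density at most $\bar\pi$ on $[-M_0,M_0]$. Then*
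$$\int_0^\infty F_\perp(q_t)\,dt\le \mathrm{KL}(q_0\|\pi)+C_0M_0+\log(2M_0\bar\pi).$$
*In particular, $\inf_{T/2\le t\le T}F_\perp(q_t)=o(1/T)$.*

Assumption 1 is not needed here. The bound on $\mathcal A_\pi N$ is exactly the regularity condition on $g$ in the main theorem of [1]. We drop their upper bound on $|\nabla g|$ and add the bound $\bar\pi$. The latter follows from the $C^1$ density that [1] assumes when passing to test functions.

### 5.2 O-SVGD with finitely many particles

**Theorem 5.2.** *Under Assumption 1 there are $c_0,C>0$ with the following property. Let $\theta\in(0,1]$, $\theta M_0\le c_0$ and $0<\eta\le c_0\theta$. Run (4) from $n$ independent samples of $q_0$. Then, for all $n,T\ge1$,*
$$\frac1T\sum_{t<T}\mathbb E F_\perp(\hat q_t)\le\epsilon:=\frac{2H_0+CM_0^2}{\eta T}+\frac Cn,\qquad
\frac1T\sum_{t<T}\mathbb E\max_i|g(x_{i,t})|\le\frac{2M_0}{\theta T}+\frac{C\eta^2}{\theta}\,\epsilon .$$
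*If $dq_0/d\nu\le e^H$, then for each $T$ both bounds hold without expectations, with probability at least $1-e^{-n}$ and with $H+1$ in place of $H_0$.*

For fixed $\eta$ and $\theta$, both bounds tend to zero as $T,n\to\infty$. A constant step size therefore leaves no bias in this limit. Any $M_0\le R$ is allowed if $\theta$ is a small enough constant.

The proof fixes the initial values of $g$. The reachable configurations then form a graph over $\mathcal G_0^n$ at every iteration, and we measure volume on the base of this graph. The diverging entropy in the normal directions never enters.

**Corollary 5.3.** *Suppose also that $\mathcal G_0$ is connected and $H_0<\infty$. Suppose that $\mathcal H$ contains all smooth compactly supported fields, as it does for a $C^2$ Matérn kernel. For fixed $\eta,\theta$ and every smooth $f$,*
$$\frac1T\sum_{t<T}\mathbb E\big|\mathbb E_{\hat q_t}f-\mathbb E_{\Pi_0}f\big|^2=O\Big(\frac1T+\frac1n\Big).$$

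### 5.3 The last iterate of O-Langevin

Suppose that $\mathcal G_0$ is connected. Then $-L$ has a spectral gap $\lambda>0$, which is the inverse of the Poincaré constant of $\Pi_0$. We allow step sizes with
$$\eta_{t+1}\le\eta_t\le\eta_{t+1}e^{\lambda\eta_t/2}.\tag{7}$$
This includes constant steps, and $\eta_t=a/(t+t_0)$ for $a\ge2/\lambda$. Put
$$\tau_t=\sum_{j<t}\eta_j,\qquad \varepsilon_t=\eta_t+e^{-\lambda\tau_t},\qquad q_t=\mathrm{Law}(x_t).$$

**Theorem 5.4.** *Let Assumption 1 hold with $\mathcal G_0$ connected. There is $c_0>0$ such that, for each $\theta\in(0,1]$ with $\theta M_0\le c_0$, there is $\eta_*>0$ with the following property. Run (5) with clipped noise and with steps satisfying (7) and $\eta_0\le\eta_*$. Whenever $\tau_T\ge3$:*

*(i) $P(x_T)$ has a smooth density $p_T$ with respect to $\Pi_0$. For all finite $r$ and $p$,*
$$\|p_T-1\|_{C^r(\mathcal G_0)}\le C_r\varepsilon_T,\qquad \|g(x_T)\|_{L^p}\le C_p\eta_T .$$

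*(ii) $W_2(q_T,\Pi_0)\le C\varepsilon_T$.*

*(iii) If $\varepsilon_T\le c$, then*
$$\int\big(\log p_T+|\nabla_{\mathcal G_0}\log p_T|^2\big)p_T\,d\Pi_0\le C\varepsilon_T^2,\qquad W_1(q_{T+1},\Pi_0)\ge c\,\eta_T .$$

*The constants may depend on $\theta$. They do not depend on $T$, the steps or the initial law, which may be a point mass.*

The integral in (iii) is the sum of the KL divergence and the orthogonal-space Fisher divergence of $\mathrm{Law}(P(x_T))$ relative to $\Pi_0$.

**Corollary 5.5.** *In this setting, let $\eta_t=a/(t+t_0)$ with $a\ge2/\lambda$.*

*(i) Fix $t_0\ge a/\eta_*$. There are $c,C>0$ such that, for all large $T$,*
$$c/T\le W_1(q_T,\Pi_0)\le W_2(q_T,\Pi_0)\le C/T .$$
*The KL and Fisher divergences of $P(x_T)$ are $O(1/T^2)$.*

*(ii) Take $t_0=\sqrt T$ and use unclipped noise, with the update defined arbitrarily outside $U$. Then*
$$|\mathbb Ef(x_T)-\mathbb E_{\Pi_0}f|=O(1/T),$$
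*uniformly over measurable $f$ with $|f|\le1$ on $\mathbb R^d$ and $|f-f\circ P|\le|g|$ on $U$. Up to scaling, this class contains every bounded Lipschitz function.*

## 6 Conclusion and Limitations

Both implementations of O-Gradient converge at rate $1/T$ in the number of iterations, with no logarithmic factor. For O-SVGD this holds in Fisher divergence, up to a term $1/n$. For O-Langevin it holds in Wasserstein distance at the last iterate, with a matching lower bound for the stated schedule.

The discrete results require compactness, linear landing and exact derivatives. We have not tracked how their constants depend on dimension and curvature. The O-SVGD bound is an average over iterations and uses a fixed kernel. Inequality constraints are not covered, and we report no experiments.

## References

[1] R. Zhang, Q. Liu, X. T. Tong. Sampling in constrained domains with orthogonal-space variational gradient descent. NeurIPS, 2022.

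[2] K. Jeon, M. Muehlebach, M. Tao. Fast non-log-concave sampling under nonconvex equality and inequality constraints with landing. NeurIPS, 2025. arXiv:2510.22044.

[3] K. Jeon, M. Muehlebach, M. Tao. Efficient diffusion models under nonconvex equality and inequality constraints via landing. ICML, 2026. arXiv:2604.17838.

[4] W. Zhang. Ergodic SDEs on submanifolds and related numerical sampling schemes. ESAIM: M2AN, 2020.

[5] A. Laurent, G. Vilmart. Order conditions for sampling the invariant measure of ergodic stochastic differential equations on manifolds. arXiv:2006.09743.

[6] K. Bharath, A. Lewis, A. Sharma, M. V. Tretyakov. Sampling and estimation on manifolds using the Langevin diffusion. arXiv:2312.14882.

[7] Q. Liu, D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. NeurIPS, 2016.

[8] A. Korba, A. Salim, M. Arbel, G. Luise, A. Gretton. A non-asymptotic analysis for Stein variational gradient descent. NeurIPS, 2020.

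[9] S. Banerjee, K. Balasubramanian, P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. arXiv:2409.08469.

[10] Z. Liu, S. Ghosh, Y. Lu, T. Nowicki. Improved analysis of Stein variational gradient descent. arXiv:2612.41400.

[11] T. Lelièvre, M. Rousset, G. Stoltz. Long-time convergence of an adaptive biasing force method. Nonlinearity, 2008.

[12] G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. Ann. Probab., 1991.

[13] M. Hirsch, C. Pugh, M. Shub. *Invariant Manifolds*. Springer, 1977.

[14] D. Talay, L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. Stoch. Anal. Appl., 1990.

[15] V. Bally, D. Talay. The law of the Euler scheme for stochastic differential equations I. Probab. Theory Related Fields, 1996.

[16] G. Pagès, F. Panloup. Unadjusted Langevin algorithm with multiplicative noise: total variation and Wasserstein bounds. Ann. Appl. Probab., 2023.

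[17] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[18] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. ESAIM: COCV, 2018.

[19] I. Steinwart, A. Christmann. *Support Vector Machines*. Springer, 2008.

## A Proofs

### Proof of Lemma 4.1

Let $z=g(x)$. Since $JN=I$, we have $g(\gamma_s)=(1-s)z$. The curve therefore stays in $U$ and ends on $\mathcal G_0$. Define $\Phi(y,z)$ as the time-one value of $\dot\gamma=N(\gamma)z$ started at $y$. Both maps are smooth, and time reversal shows that they are inverse to each other.

Rescaling time gives $\frac d{ds}\Phi(y,sz)=N(\Phi(y,sz))z$, which proves (b). Differentiate $P(\Phi(y,sz))=y$ in $s$. At $s=1$ this gives $\nabla P\,Ng=0$. At $s=0$ it gives $\nabla P(y)N(y)=0$. As $P$ is the identity on $\mathcal G_0$, (a) follows.

In the coordinates $(y,z)$, the measure $\pi$ has a smooth positive density with respect to surface measure times Lebesgue measure. At $z=0$ this density is proportional to $\rho$, because $N^\top N=(JJ^\top)^{-1}$.

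For smooth $f$ and a cutoff $\omega$, we have $\int\omega(g)\mathcal A_\pi(fD\phi)\,d\pi=0$, since $D\nabla(\omega\circ g)=0$. Letting $\omega$ tend to a point mass at $0$ gives
$$\mathbb E_{\Pi_0}\big[\nabla f\cdot D\phi+f\mathcal A_\pi(D\phi)\big]=0.$$
Comparison with the divergence theorem on $\mathcal G_0$ proves (c).

Finally, $\pi\le C\,\Pi_0\otimes\mathrm{Unif}\{|z|\le R'\}$ on $U$. The chain rule for relative entropy then gives (d). ∎

### Proof of Theorem 5.1

Let $z_t$ solve $\dot z=-\psi(z)$ with $z_0\sim g_\#q_0$, so that $z_t\sim g_\#q_t$. Put $I_T=\int_0^T\mathbb E\psi'(z_t)\,dt$.

The map $z_0\mapsto z_T$ is increasing, with derivative $\exp(-\int_0^T\psi'(z_t)dt)$. The differential entropy of $z_0$ is at most $\log(2M_0)$, so that of $z_T$ is at most $\log(2M_0)-I_T$. By data processing,
$$\mathrm{KL}(q_T\|\pi)\ge\mathrm{KL}(g_\#q_T\|g_\#\pi)\ge I_T-\log(2M_0\bar\pi).$$
Since $z_t$ moves monotonically towards $0$, we have $\int_0^\infty|\psi(z_t)|\,dt\le M_0$. Integrating (3) therefore gives
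$$\mathrm{KL}(q_T\|\pi)\le\mathrm{KL}(q_0\|\pi)-\int_0^TF_\perp(q_t)\,dt+I_T+C_0M_0 .$$
The terms $I_T$ cancel, which proves the integral bound. The last claim follows from $\inf_{[T/2,T]}F_\perp\le\frac2T\int_{T/2}^\infty F_\perp\,dt$. ∎

### Proof of Theorem 5.2

The constants $C$ below do not depend on $c_0\le\min(1,R)$, which we take sufficiently small. Bold letters denote $n$-tuples, and functions and products act on them componentwise. Let $\mathcal M=\mathcal G_0^n\subset\mathbb R^{nd}$.

**Step 1: norms.** For a $C^1$ map $\mathbf a=(a_1,\dots,a_n)$ on $\mathcal M$ and $p\in\{1,2,\infty\}$, define a function on $\mathcal M$ by
$$[\mathbf a]_p=n^{-1/p}\Big(\big\|(|a_i|)_i\big\|_{\ell^p}+\|d\mathbf a\|_{S_p}\Big).$$
Here $S_1,S_2,S_\infty$ are the trace, Hilbert–Schmidt and operator norms. For a fixed bilinear product, $d(\mathbf{ab})=\operatorname{diag}(a_i)\,d\mathbf b+\operatorname{diag}(b_i)\,d\mathbf a$, and the block sizes do not depend on $n$. Hölder's inequality for Schatten norms gives
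$$[\mathbf{ab}]_r\le C[\mathbf a]_p[\mathbf b]_{p'}\qquad\text{when }1/r=1/p+1/p'.\tag{8}$$
By the chain rule, applying a fixed smooth function on a compact set preserves boundedness of $[\cdot]_\infty$.

**Step 2: the induction hypothesis.** Fix $\mathbf z_0$ with $|z_{i,0}|\le M_0$, and let $\mathbf y_0$ range over $\mathcal M$. We claim that, for every $t$:

- the map $\mathbf y_0\mapsto\mathbf y_t$ is a $C^1$ diffeomorphism of $\mathcal M$;
- $\mathbf z_t=\mathbf h_t(\mathbf y_t)$ for a $C^1$ map $\mathbf h_t$ with $[\mathbf h_t]_\infty\le\bar e:=\max(M_0,\eta)$ everywhere.

This holds at $t=0$ with $\mathbf h_0$ constant. Note that $\bar e\le R$ and $\theta\bar e\le c_0$.

Assume the claim at time $t$. Drop the index and regard all quantities as functions of $\mathbf y=\mathbf y_t$. Put
$$u=u_{\hat q_t},\qquad S=\|u\|_{\mathcal H},\qquad \sigma=S+n^{-1/2},\qquad e=[\mathbf z]_2 .$$
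We have $[\mathbf x]_\infty\le C$. By Lemma 4.1(b) and (8), each fixed smooth $f$ satisfies
$$[f(\mathbf x)-f(\mathbf y)]_2\le Ce.\tag{9}$$
By (2), $|u|+|\nabla u|\le CS$ on $U$. Also $S^2=\mathbb E_{\hat q_t}\mathcal A_\pi(Du)\le CS$, so $S\le C$.

The tuple $\mathbf u=(u(x_i))_i$ has differential
$$d\mathbf u=(A+A')\,d\mathbf x,\qquad A=\operatorname{diag}(\nabla u(x_i)),\qquad A'=\big(n^{-1}\nabla_{x'}K(x_i,x_j)\big)_{i,j}.$$
Since $\|A'\|_{S_2}\le C$, we get $[\mathbf u]_\infty\le C$ and $[\mathbf u]_2\le C\sigma$. The increments in (4) thus satisfy
$$[\boldsymbol\Delta]_\infty\le C(\theta\bar e+\eta)\le C\min(c_0,\theta),\qquad[\boldsymbol\Delta]_2\le C(\theta e+\eta\sigma).\tag{10}$$
Hence (6) applies. Because $JD=0$, it reads
$$\mathbf v:=\mathbf y^+-\mathbf y=\eta(\nabla P\,D)(\mathbf x)\mathbf u+Q_P[\boldsymbol\Delta,\boldsymbol\Delta],\qquad \mathbf z^+=(1-\theta)\mathbf z+Q_g[\boldsymbol\Delta,\boldsymbol\Delta].\tag{11}$$

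**Step 3: the graph persists.** By (8), (10) and (11),
$$[\mathbf v]_\infty\le C(\eta+\theta^2\bar e^2)\le Cc_0\theta\le\theta/8,\qquad[\mathbf v]_2\le C(\theta e+\eta\sigma).$$
So $\Psi:\mathbf y\mapsto\mathbf y^+$ is a local diffeomorphism of the compact manifold $\mathcal M$, with $\|(d\Psi)^{-1}\|\le(1-\theta/8)^{-1}$. It is homotopic to the identity through $P(\mathbf y+s\mathbf v)$. On each component it is therefore a self-covering that is surjective on the fundamental group. Such a covering has one sheet, so $\Psi$ is a diffeomorphism.

Again by (8), (10) and (11),
$$[\mathbf z^+]_\infty\le(1-\tfrac34\theta)\bar e+C\eta^2,\qquad[\mathbf z^+]_2\le(1-\tfrac34\theta)e+C\theta\eta\sigma .$$
Set $\mathbf h_{t+1}=\mathbf z^+\circ\Psi^{-1}$. This reparametrization multiplies the bounds by at most $(1-\theta/8)^{-1}$. Thus
$$[\mathbf h_{t+1}]_\infty\le(1-\theta/2)\bar e+C\eta^2\le\bar e,$$
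which closes the induction.

Along every trajectory we also obtain $e_{t+1}\le(1-\theta/2)e_t+C\theta\eta\sigma_t$. By convexity, $e_{t+1}^2\le(1-\theta/2)e_t^2+C\theta\eta^2\sigma_t^2$. Since $e_0\le M_0$, summing gives
$$\theta\sum_{t<T}e_t^2\le2M_0^2+C\eta^2\sum_{t<T}\sigma_t^2.\tag{12}$$

**Step 4: volume expansion.** The Jacobian of $\Psi$ with respect to $\Pi_0^{\otimes n}$ is
$$\mathcal J=|\det d\Psi|\prod_i\frac{\rho(y_i^+)}{\rho(y_i)}.$$
Extend $\rho$ to $U$ as $\rho\circ P$. Let $\mathbf D$ be the orthogonal projector onto $T_{\mathbf y}\mathcal M$, and define
$$\operatorname{Div}\mathbf a=\frac1n\Big(\sum_i\nabla\log\rho(y_i)\cdot a_i+\operatorname{tr}_{T_{\mathbf y}\mathcal M}(\mathbf D\,d\mathbf a)\Big).$$
Then $|\operatorname{Div}\mathbf a|\le C[\mathbf a]_1$.

Orthogonal projection does not increase volume, so $|\det d\Psi|\ge\det(I+\mathbf D\,d\mathbf v)$. The power series of the logarithm gives $\log\det(I+B)\ge\operatorname{tr}B-\|B\|_{S_2}^2$ for $\|B\|\le1/2$. With Taylor's formula for $\log\rho$, we obtain
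$$n^{-1}\log\mathcal J\ge\operatorname{Div}\mathbf v-C[\mathbf v]_2^2.$$
By (8)–(11) and Lemma 4.1(a),
$$[\mathbf v-\eta D(\mathbf y)\mathbf u]_1\le C\eta\sigma e+C(\theta e+\eta\sigma)^2 .$$

To compute $\operatorname{Div}(D(\mathbf y)\mathbf u)$, split
$$d\mathbf u=A\,d\mathbf y+A'\,d\mathbf y+(A+A')\,d(\mathbf x-\mathbf y).$$
The second term contributes $O(1/n)$, because only the diagonal blocks of $A'$ enter the trace. The third contributes $O(\sigma e)$, by Cauchy–Schwarz and (9).

What remains is $\frac1n\sum_i\operatorname{div}_0(D\phi_i)(y_i)$, where $\phi_i=u(\cdot+x_i-y_i)$ with $u$ and the shift held fixed. By Lemma 4.1(c), (1) and (2), this equals
$$\frac1n\sum_i\Big(b(y_i)\cdot u(x_i)+\operatorname{tr}\big(D(y_i)\nabla u(x_i)\big)\Big)=\mathbb E_{\hat q_t}\mathcal A_\pi(Du)+O(Se)=S^2+O(Se).$$

Now use $C\eta\sigma e\le\eta\sigma^2/8+C'\eta e^2$, together with $\eta\le\theta\le1$ and $\sigma^2\le2S^2+2/n$. This gives
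$$n^{-1}\log\mathcal J\ge\tfrac34\eta S^2-C\eta/n-C\theta e^2-C\eta^2\sigma^2 .$$
Let $\Lambda_T=\sum_{t<T}\log\mathcal J_t$. Summing, applying (12) and using $\eta\le c_0$, we find that on every trajectory
$$\frac\eta2\sum_{t<T}F_\perp(\hat q_t)\le\frac{\Lambda_T}n+\frac{C\eta T}n+CM_0^2.\tag{13}$$

**Step 5: conclusion.** The function $e^{\Lambda_T}$ is the Jacobian of the diffeomorphism $\mathbf y_0\mapsto\mathbf y_T$. Its integral against $\Pi_0^{\otimes n}$ is therefore $1$ for each $\mathbf z_0$, and so $\mathbb E_{\nu^{\otimes n}}e^{\Lambda_T}=1$. The variational inequality for relative entropy gives $\mathbb E\Lambda_T\le nH_0$. With (13), this proves the first bound.

If $dq_0/d\nu\le e^H$, then $\mathbb Ee^{\Lambda_T}\le e^{nH}$. By Markov's inequality, $\Lambda_T\le n(H+1)$ with probability at least $1-e^{-n}$.

Finally, let $\widehat M_t=\max_i|z_{i,t}|$. Since $|\Delta_i|\le C(\theta\widehat M_t+\eta S_t)$, equation (11) gives
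$$\widehat M_{t+1}\le(1-\theta/2)\widehat M_t+C\eta^2F_\perp(\hat q_t).$$
Summing over $t$ proves the second bound. ∎

### Proof of Corollary 5.3

On the compact connected manifold $\mathcal G_0$, the equation $L\varphi=f-\mathbb E_{\Pi_0}f$ has a smooth solution. Extend $\nabla_{\mathcal G_0}\varphi$ to a smooth compactly supported field $\phi\in\mathcal H$. By Lemma 4.1(b) and (c),
$$|f-\mathbb E_{\Pi_0}f-\mathcal A_\pi(D\phi)|\le C_f|g|\quad\text{on }U.$$
Hence, by (2),
$$|\mathbb E_{\hat q_t}f-\mathbb E_{\Pi_0}f|\le\|\phi\|_{\mathcal H}F_\perp(\hat q_t)^{1/2}+C_f\widehat M_t.$$
Square this, use $\widehat M_t\le R$, and apply Theorem 5.2. ∎

### Proof of Theorem 5.4

Write $\|\cdot\|_p$ for the $L^p$ norm, with $2\le p<\infty$. Let $\Delta_t=x_{t+1}-x_t$ and $(y_t,z_t)=(P(x_t),g(x_t))$. We take $\eta_*$ small, and in particular $\lambda\eta_*\le\theta/2$ and $\eta_*\le1/2$. Then (7) gives
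$$\eta_j\le\eta_te^{\lambda(\tau_t-\tau_j)/2}\le\eta_te^{\theta(t-j)/4}\qquad(j\le t).\tag{14}$$

The clipped noise is symmetric and satisfies $|\hat\xi_t|\le C\min(|\xi_t|,\eta_t^{-1/8})$. Its derivatives in $\xi_t$ of each positive order are bounded uniformly in $t$. Gaussian tail bounds give
$$\|\hat\xi_t-\xi_t\|_p+\|\nabla\hat\xi_t-I\|_p\le C_p\eta_t,\qquad\operatorname{Cov}\hat\xi_t=\varsigma_tI,\qquad|\varsigma_t-1|\le C\eta_t.$$

**Step 1: the normal coordinate.** Suppose $|z_t|\le\max(M_0,\sqrt{\eta_0})$. Then $|\Delta_t|\le C(c_0+\eta_0^{3/8})$. For small $c_0$ and $\eta_*$, equation (6) applies and gives
$$|z_{t+1}|\le(1-\theta/2)|z_t|+C\eta_t(1+|\hat\xi_t|^2).$$
The last term is at most $C\eta_t^{3/4}$, so the assumed bound propagates to all $t$. From here on, constants may depend on $\theta$.

Iterating with (14) yields
$$\|z_t\|_p\le M_0e^{-\theta t/2}+C_p\eta_t,\qquad|z_t|\le M_0e^{-\theta t/2}+C\eta_t^{3/4}.\tag{15}$$
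If $\tau_t\ge1$, then $1\le t\eta_0\le t\eta_te^{\theta t/4}$, and so $e^{-\theta t/2}\le C\eta_t$. In that case the terms with $M_0$ in (15) can be absorbed. This proves the bound on $g(x_T)$ in (i).

**Step 2: derivatives with respect to the noise.** Fix $T$ with $\tau_T\ge3$, and put $h=\eta_T$. Let $t_*$ be the first index with $\tau_{t_*}\ge\tau_T-2$. The window $[t_*,T]$ has at most $C/h$ steps, and $h\le\eta_t\le Ch$ on it.

Let $\partial$ be the gradient in $(\xi_{t_*},\dots,\xi_T)$, and let $\partial_i$ be its block for $\xi_i$. We use Hilbert–Schmidt norms on tensors. Write $G=\mathcal O(\delta)$ if
$$\|\partial^rG\|_p\le C_{r,p}\,\delta\quad\text{for all }r\ge0\text{ and }p<\infty.$$
Such bounds multiply, by Hölder's inequality.

Put $w_t=z_t/\sqrt h$ and $X_t=(y_t,w_t)$. By Step 1, $|w_t|\le1$ in the window. There, equation (6) takes the form
$$y_{t+1}=y_t+\sqrt h\,\Sigma_t(X_t)\hat\xi_t+hA_t(X_t,\xi_t),\qquad w_{t+1}=(1-\theta)w_t+\sqrt h\,B_t(X_t,\xi_t).\tag{16}$$
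The coefficients are evaluated at $x=\Phi(y,\sqrt h\,w)$. With $\bar\Delta_t=\Delta_t/\sqrt h$, they are
$$\Sigma_t=\sqrt{2\eta_t/h}\,\nabla P\,D,\qquad A_t=\tfrac{\eta_t}h\nabla P\,b+Q_P[\bar\Delta_t,\bar\Delta_t],\qquad B_t=\tfrac{\eta_t}hJb+Q_g[\bar\Delta_t,\bar\Delta_t].$$
Extend them to $y$ near $\mathcal G_0$ by composing with $P$. The function $\Sigma_t$ and each of its derivatives are bounded. The functions $\bar\Delta_t,A_t,B_t$ and each of their derivatives in $(X,\xi)$ are bounded by a polynomial in $|\xi|$. All these bounds are uniform in $t$ and $h$.

We claim that, in the window,
$$X_t=\mathcal O(1),\qquad z_t=\mathcal O(h),\qquad\Delta_t=\mathcal O(\sqrt h).\tag{17}$$
Fix $r\ge1$, and assume that the derivatives of $X_t$ of order below $r$ are uniformly bounded in every $L^p$. Let $a_t=\|\partial^rX_t\|_p^2$, so that $a_{t_*}=0$. The chain rule and the independence of $\xi_t$ from the past give
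$$\|\partial^r\Sigma_t\|_p+\|\partial^rA_t\|_p+\|\partial^rB_t\|_p\le C(1+\sqrt{a_t}).$$

Write $\partial^r(\Sigma_t\hat\xi_t)=(\partial^r\Sigma_t)\hat\xi_t+V_t$. The first terms are martingale differences. To them we apply Burkholder's inequality in Hilbert space, $\|\sum d_t\|_p^2\le C_p\sum\|d_t\|_p^2$.

The tensors $V_t$ involve only lower derivatives of $\Sigma_t$, so they are bounded in $L^p$. They are mutually orthogonal, because the latest time index of every nonzero entry of $V_t$ is $t$. Hence $\|\sum_t\sqrt h\,V_t\|_p\le C$.

Summing the first recursion in (16), and solving the second with the weights $(1-\theta)^j$, we obtain
$$a_t\le C+Ch\sum_{t_*\le i<t}a_i.$$
Gronwall's lemma gives $a_t\le C$, which completes the induction. Now $B_t=\mathcal O(1)$, so the second recursion and (15) give $w_t=\mathcal O(\sqrt h)$. This proves (17).

Next fix $i$ with $t_*\le i<T$. By (16) and Lemma 4.1(a),
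$$\|\partial_iy_{i+1}-\sqrt{2\eta_i}D(y_i)\|_p\le Ch,\qquad\|\partial_iX_{i+1}\|_p\le C\sqrt h.$$
For $t>i$, the derivative $\partial_iX_t$ solves the linearization of (16). The same Burkholder and Gronwall estimates give $\|\partial_iX_t\|_p\le C\sqrt h$, and then
$$\|\partial_iy_t-\partial_iy_{i+1}\|_p\le Ch\sqrt{t-i},\qquad\|y_t-y_i\|_p\le C\sqrt{h(t-i)}.$$
Therefore
$$\|\partial_iy_t-\sqrt{2\eta_i}D(y_t)\|_p\le Ch\sqrt{t-i}.\tag{18}$$

**Step 3: integration by parts.** Let $t\le T$ satisfy $\tau_t\ge\tau_T-1$. Let $s\in[0,1]$ and $Y=P(x_t+s\Delta_t)$. We claim that, for each differential operator $\mathsf P$ on $\mathcal G_0$ with smooth coefficients and each smooth $f$,
$$G=\mathcal O(\delta)\quad\Longrightarrow\quad|\mathbb E[G\,\mathsf Pf(Y)]|\le C_{\mathsf P}\,\delta\,\|f\|_\infty.\tag{19}$$

The difference $Y-y_t$ is $\sqrt h$ times a function of $(X_t,\xi_t)$ with the same bounds as $A_t$. Thus $Y=\mathcal O(1)$, and (18) holds with $Y$ in place of $y_t$.

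The matrix $\Gamma=\partial Y\,\partial Y^\top$ has range in $T_Y\mathcal G_0$. Let $\gamma$ be its least eigenvalue on that space. For $1\le l\le t-t_*$,
$$\gamma\ge lh-\sum_{i=t-l}^{t-1}\big|\partial_iY-\sqrt{2\eta_i}D(Y)\big|^2 .$$
By (18), the sum has $L^p$ norm at most $C(lh)^2$. Hence $\mathbb P(\gamma<lh/2)\le C_p(lh)^p$. Since $(t-t_*)h\ge c$, it follows that
$$\mathbb P(\gamma<\epsilon)\le C_p\max(\epsilon,h)^p\qquad\text{for all }\epsilon>0.\tag{20}$$

To control $\gamma$ below $h$, we use one block of $\partial Y$:
$$\partial_{t-1}Y=\sqrt{2\eta_{t-1}}\;\Big[\nabla P(x_t+s\Delta_t)\,(I+s\nabla_x\Delta_t)\,D(x_{t-1})\Big]\,\nabla\hat\xi_{t-1}.$$
For every value of the noise, all points in the bracket lie within $Ch^{3/8}$ of $Y$. Also $\nabla_x\Delta_t=-\theta(I-D(x_t))+O(h^{3/8})$. The bracket therefore equals $D(Y)+O(h^{3/8})$. The lower bound on $\chi'$ now gives
$$\gamma\ge ch(1+|\xi_{t-1}|^2)^{-2}.$$
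By Cauchy–Schwarz and (20), $\mathbb E[\gamma^{-p};\gamma<h]\le Ch^{-p}\,\mathbb P(\gamma<h)^{1/2}\le C_p$. Integrating (20) over $\epsilon\ge h$ then gives $\mathbb E\gamma^{-p}\le C_p$ for all $p$.

Consequently $\widetilde\Gamma=\Gamma+I-D(Y)$ is invertible, with $\widetilde\Gamma^{-1}=\mathcal O(1)$. For a smooth tangent field $V$, put $Z=\partial Y^\top\widetilde\Gamma^{-1}V(Y)$. Then $Z=\mathcal O(1)$ and $\partial Y\,Z=V(Y)$. Gaussian integration by parts gives
$$\mathbb E[G\,(Vf)(Y)]=\mathbb E[f(Y)\,\partial^*(GZ)],\qquad\text{where }\partial^*Z=\xi\cdot Z-\operatorname{div}Z .$$
Meyer's inequality [17, Proposition 1.5.7] states that
$$\|\partial^r\partial^*Z\|_p\le C_{r,p}\sum_{j\le r+1}\|\partial^jZ\|_p,$$
with constants independent of the number of Gaussian variables. Applying it conditionally on $x_{t_*}$ gives $\partial^*(GZ)=\mathcal O(\delta)$. Every $\mathsf P$ is a finite sum of products of smooth functions and tangent fields, so iteration proves (19).

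**Step 4: the weak error.** Fix an integer $\ell\ge0$, and let $\|f\|_-=\|(1-L)^{-\ell}f\|_{L^2(\Pi_0)}$. By elliptic regularity and Sobolev embedding, each smooth $f$ can be written as $(1-L)^{\ell+d}\varphi$ with $\|\varphi\|_\infty\le C\|f\|_-$. So (19) also holds with $\|f\|_-$ in place of $\|f\|_\infty$.

Let $f$ be smooth, with $\mathbb E_{\Pi_0}f=0$ and $\|f\|_-\le1$. The spectral theorem and the same embedding give
$$\|e^{\tau L}f\|_-\le1\quad(\tau\ge0),\qquad\|e^{\tau L}f\|_{C^4}\le Ce^{-\lambda\tau}\quad(\tau\ge\tfrac12).\tag{21}$$
With $f_t=e^{(\tau_T-\tau_t)L}f$, we have
$$\mathbb Ef(y_T)=\mathbb Ef_0(y_0)+\sum_{t<T}\mathcal E_t,\qquad\mathcal E_t=\mathbb E\big[f_{t+1}(y_{t+1})-f_t(y_t)\big].$$

Fix $t$ and drop it from $x,y,z,\eta,\varsigma,\Delta$. Put $W=f_{t+1}\circ P$ and $\mu=-\theta Nz+\eta b$. By Lemma 4.1(a), $\nabla W\cdot\mu=\eta\,b\cdot\nabla W$. Taylor's formula, the symmetry of $\hat\xi$ and (1) give
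$$\begin{aligned}
\mathbb E[W(x+\Delta)\mid x]={}&f_{t+1}(y)+\eta\,\mathcal A_\pi(D\nabla W)(x)+\eta(\varsigma-1)\operatorname{tr}(D\nabla^2W)\\
&+\tfrac12\nabla^2W[\mu^{\otimes2}]+\tfrac16\nabla^3W[\mu^{\otimes3}]+\eta\varsigma\,\nabla^3W[\mu\otimes D]\\
&+\mathbb E\Big[\int_0^1\tfrac{(1-s)^3}6\nabla^4W(x+s\Delta)[\Delta^{\otimes4}]\,ds\,\Big|\,x\Big].
\end{aligned}$$
On the other hand,
$$f_t(y)=f_{t+1}(y)+\eta Lf_{t+1}(y)+\eta^2\int_0^1(1-s)L^2e^{s\eta L}f_{t+1}(y)\,ds .$$
By Lemma 4.1(c), $\mathcal A_\pi(D\nabla W)(y)=Lf_{t+1}(y)$. By Lemma 4.1(b), the value at $x$ differs from this by $z$ times an average of derivatives of $W$ of order at most three. These derivatives are taken at the points $\Phi(y,sz)$, all of which $P$ maps to $y$.

Now apply the chain rule to $W$. It expresses $\mathcal E_t$ as a bounded number of terms $\mathbb E[G\,\mathsf Pe^{\tau L}f(Y)]$, some of them averaged over $s$. In each term:

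- $\tau\ge\tau_T-\tau_{t+1}$, and $Y=P(x+s'\Delta)$ for some $s'\in[0,1]$;
- $\mathsf P$ belongs to a fixed finite family of operators of order at most four;
- $G$ is a function of $(x,\Delta)$, uniformly bounded together with each derivative, times a monomial of degree at least two in $(\eta,z)$ or of degree four in $\Delta$.

If $\tau_t\ge\tau_T-1$, then $G=\mathcal O(h^2)$ by (17). So $|\mathcal E_t|\le Ch^2$ by (19) and (21). These indices contribute at most $Ch$ in total.

If $\tau_t<\tau_T-1$, then (15) and (21) give
$$|\mathcal E_t|\le Ce^{-\lambda(\tau_T-\tau_t)}\big(\eta_t^2+e^{-\theta t}\big).$$
By (14),
$$\sum_{t<T}e^{-\lambda(\tau_T-\tau_t)}\eta_t^2\le\eta_T\sum_{t<T}\eta_te^{-\lambda(\tau_T-\tau_t)/2}\le2\eta_T/\lambda.$$
Also $\sum_te^{\lambda\tau_t-\theta t}\le\sum_te^{-\theta t/2}\le C$, and $|f_0|\le Ce^{-\lambda\tau_T}$. Altogether, $|\mathbb Ef(y_T)|\le C\varepsilon_T$.

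By duality, $y_T$ has a density $p_T$ with $\|(1-L)^\ell(p_T-1)\|_{L^2(\Pi_0)}\le C_\ell\,\varepsilon_T$. Since $\ell$ is arbitrary, Sobolev embedding proves (i).

**Step 5: distances.** On a connected Riemannian manifold, [18, Theorem 1] gives
$$W_2(p\,\Pi_0,\Pi_0)\le2\|(-L)^{-1/2}(p-1)\|_{L^2(\Pi_0)}$$
for the geodesic distance, and hence for the Euclidean distance. Together with (i) and $|x_T-y_T|\le C|z_T|$, this proves (ii).

If $\varepsilon_T$ is small, then $p_T\ge1/2$. The integral in (iii) is then at most
$$\int\big((p_T-1)^2+2|\nabla_{\mathcal G_0}p_T|^2\big)\,d\Pi_0\le C\varepsilon_T^2.$$

For the lower bound, let $\mathrm{II}(y)[\xi,\xi]=\nabla^2g(y)[D(y)\xi,D(y)\xi]$. By (6) and (15),
$$z_{T+1}=(1-\theta)z_T+h(Jb)(x_T)+h\,\mathrm{II}(y_T)[\xi_T,\xi_T]+O_{L^1}(h^{3/2}).$$
The map $Q\mapsto\inf_{v\in\mathbb R^m}\mathbb E|v+Q[\xi,\xi]|$ is a norm on the finite-dimensional space of $\mathbb R^m$-valued quadratic forms. Conditioning on $x_T$ and using $p_T\ge1/2$, we obtain
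$$\mathbb E|z_{T+1}|\ge ch\,\mathbb E_{\Pi_0}|\mathrm{II}|-Ch^{3/2}.$$
If $\mathrm{II}$ vanished identically, every geodesic of $\mathcal G_0$ would be a straight line, which contradicts compactness. So $\mathbb E|z_{T+1}|\ge ch$ for small $h$. Since $|g|$ is Lipschitz on $U$ and vanishes on $\mathcal G_0$, we conclude that $W_1(q_{T+1},\Pi_0)\ge c\eta_T$. ∎

### Proof of Corollary 5.5

We have $\eta_t/\eta_{t+1}=1+\eta_t/a$, so (7) holds. Also $\tau_T\ge a\log(1+T/t_0)$, which gives
$$\varepsilon_T\le a/T+(t_0/T)^2.$$
Part (i) follows from Theorem 5.4.

For $t_0=\sqrt T$ and large $T$, the theorem still applies to the clipped chain, with $\varepsilon_T\le C/T$. For that chain,
$$|\mathbb Ef(x_T)-\mathbb E_{\Pi_0}f|\le\mathbb E|z_T|+\|p_T-1\|_\infty\le C/T.$$
Drive the unclipped chain with the same noise. The two chains agree up to time $T$ unless a coordinate of some $\xi_t$ exceeds $\eta_0^{-1/8}$ in absolute value. That event has probability at most $2dT\exp(-cT^{1/8})=o(1/T)$, which proves (ii). ∎
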